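# Coordinating Convex Quadratic Agents with $k$ Coupling Constraints in $\tilde O(\sqrt k)$ Rounds and $\tilde O(k^2)$ Bits per Agent

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper studies the communication needed to solve a multi-agent problem with $k$ linear coupling constraints through a central agent. Each agent has a convex quadratic cost and a compact feasible set given by linear or convex quadratic constraints. Coordinated interior-point methods exchange a matrix in every iteration, and their iteration bounds grow with the number of agents or local constraints. Cutting-plane methods exchange vectors but need about $k$ rounds. We give a deterministic primal-dual method with $\tilde O(\sqrt k)$ rounds. Only $\tilde O(1)$ of them carry a $k\times k$ matrix, and in the others each agent sends and receives $\tilde O(k)$ bits. The method thus has the $\tilde O(k^2)$ traffic per agent of cutting planes with the square root of their round count. The notation $\tilde O$ hides powers of the logarithm of $k$, the inverse accuracy, and the numbers of agents and local constraints. The result concerns communication only: local computation is not charged, and the hidden powers are large.**

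## I. Introduction

Let $m$ agents share $k$ resources according to

$$\begin{aligned}
\min_{x^1,\dots,x^m}\quad & \sum_{i=1}^m f^i(x^i)\\
\text{s. t.}\quad & g^i(x^i)\le 0,\qquad i=1,\dots,m,\\
& \sum_{i=1}^m r^i(x^i)=0\ \in\mathbb R^k .
\end{aligned}\tag{1}$$

The cost $f^i$, the local constraints $g^i$ and the affine map $r^i$ belong to agent $i$. The total number of local constraints is $M$. The agents communicate only with a central agent. Typically $k$ is much smaller than $M$, as when many buildings with detailed internal models share one power grid.

Bitlislioğlu and Jones [3] solve such problems by a coordinated primal-dual interior-point method. In each iteration every agent condenses its part of the Newton system into a matrix and a vector. Their concern is the number of communication rounds, which they reduce by moving the predictor-corrector computation to the agents. For quadratic programs their guarantee is $O(M\log(1/\epsilon))$ iterations. This raises the question of how much communication can provably be replaced by local work.

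Two classical answers are available. Barrier decomposition [4], [14] with short steps needs $\tilde O(\sqrt M)$ rounds, or $\tilde O(\sqrt{mk})$ rounds if each agent uses a universal barrier [16]. Every round carries a matrix. A cutting-plane method on the dual needs $\tilde O(k)$ rounds with one vector each, hence $\tilde O(k^2)$ bits per agent [21], and a primal solution can be recovered from it [15]. Randomized smoothing [5], [9] can use fewer rounds, but the counts in these works are polynomial in $1/\epsilon$.

For linear programs, Lee and Sidford [13] reduced the iteration count to the square root of the rank of the constraint matrix, up to logarithms. A matrix analogue of their barrier is studied in [20]. Ghadiri et al. [7] solve well-conditioned standard-form linear programs with $d$ equations by a randomized protocol with total communication $\tilde O(md^{1.5}+d^2)$. If the only local constraints are sign constraints, then $d=k$ and their traffic is smaller than ours. In general, both the rank and $d$ also count the agents' internal models. A separate line of work reuses one Newton matrix for many steps [8], [22]. Recently Jiang, Kyng and Zöcklein [10] reduced the gap of a linear program by a constant factor with one matrix inversion and nearly quadratic further time.

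We show that, for bounded convex quadratic local problems, $\tilde O(\sqrt k)$ rounds suffice and only $\tilde O(1)$ of them need to carry a matrix (Theorem 1). The output satisfies the local constraints exactly, and the coupling constraints and optimality within $\epsilon$. The bounds are polylogarithmic in $m$, $M$ and $1/\epsilon$, and they do not depend on the number of local variables. The central agent only adds the messages it receives. We know of no earlier method with both $\tilde O(\sqrt k)$ rounds and $\tilde O(k^2)$ bits per agent, even for block-angular linear programs. The agents must solve local convex problems and evaluate Gaussian integrals, and we do not bound this work.

In place of a Newton matrix we keep a *frame*: a Gaussian distribution of nearly optimal prices, paired with a Gaussian distribution of nearly optimal allocations. The proof has two parts. First, with a fixed frame, Newton steps in a subspace of dimension $\tilde O(\sqrt k)$ reduce the gap. The Hessian on such a subspace has only $\tilde O(k)$ entries, so it costs about as much to send as a vector. Second, the frame is renewed in $\tilde O(1)$ matrix rounds. Here each agent adapts its own matrix-valued perturbation, much as the agents in [3] choose their own barrier parameters.

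Several ingredients come from elsewhere. Frames are pairs of primal and dual linear decision rules [12], and resemble the $\ell$-position of a convex body. Lemma 3 is a $K$-convexity estimate in the sense of [17]. The stability of Gaussian-smoothed Hessians is known from [9]. Our Newton step is of hybrid extragradient type [19], combined with rank-one space dilations [18]. Either making progress or learning a direction of large curvature is the pattern of [11]. The renewal uses matrix multiplicative weights [1], in the spirit of the John ellipsoid algorithm of [6].

## II. Preliminaries

The following assumptions hold throughout.

Assumption 1: Each $f^i$ and each component of $g^i$ is a convex polynomial of degree at most two.

Assumption 2: Each set $\mathcal X^i=\{x: g^i(x)\le0\}$ is compact, and $|f^i|\le1$ and $\|r^i\|\le1$ on $\mathcal X^i$.

Assumption 3: Problem (1) is feasible. Its optimal value is $f^\star$.

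Assumption 4: Agent $i$ knows $f^i,g^i,r^i$, the numbers $k,m,M$, and the accuracy $\epsilon\in(0,1)$. Local computation is exact and is not charged.

Assumption 1 covers linear, quadratic and quadratically constrained programs. Local linear equations count as pairs of inequalities. A bound $R$ in place of $1$ in Assumption 2 amounts to replacing $\epsilon$ by $\epsilon/R$.

### A. Rounds and precision

In a *round*, every agent sends a list of numbers, and the central agent returns the sum of the lists to all agents. A quantity is *public* if every agent can compute it from the sums received so far.

Let $\ell=\lceil\log(kmM/\epsilon)\rceil+\ell_0$, where $\ell_0$ is a sufficiently large absolute constant. A quantity is *polynomial* if its size is at most $e^{O(\ell)}$, and *negligible* if its size is at most $e^{-\Omega(\ell^2)}$. All implied constants are absolute.

Messages are rounded to multiples of $2^{-\ell^2}$. Every transmitted number will be polynomial, so it takes $O(\ell^2)$ bits. Relations that involve received sums hold up to negligible errors. We suppress these errors and leave slack in the inequalities to absorb them. If private vectors have a negligible sum, one extra round makes it exactly zero: the agents round their vectors, and agent 1 subtracts the returned sum.

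A convex function is *regular* if its value and gradient at $0$ and the Lipschitz constant of its gradient are polynomial. It is *strongly regular* if it is also strongly convex with an inverse polynomial modulus. The convex conjugate, written $(\cdot)^*$, preserves strong regularity.

The letter $\xi$ denotes a standard Gaussian vector. For convex $\varphi$, the expectation $\mathbb E\varphi(y+A\xi)$ is jointly convex in $(y,A)$. By Jensen's inequality it is nondecreasing in $AA^T$.

### B. Prices and allocations

With $\mu=\epsilon^2/(8m^2)$, define

$$v^i(\theta)=\min_{x\in\mathcal X^i}\Big\{f^i(x)+\frac{\|\theta-r^i(x)\|^2}{2\mu}+\frac\mu2\|\theta\|^2\Big\},\qquad \varphi^i=(v^i)^*. \tag{2}$$

The function $v^i$ is $\mu$-strongly convex with a $(\mu+1/\mu)$-Lipschitz gradient, so $v^i$ and $\varphi^i$ are strongly regular.

An *allocation* is a family $\theta^i\in\mathbb R^k$ with $\sum_i\theta^i=0$. The *gap* of a price $y\in\mathbb R^k$ and an allocation is

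$$\sum_i\big[\varphi^i(y)+v^i(\theta^i)\big]\ \ge 0 .$$

### C. Frames

A *frame with gap $\gamma$ and strength $\sigma>0$* consists of a public price $y_\circ$ and matrix $G$, and a privately held allocation $\theta_\circ^i$ and matrices $B^i$, all of dimension $k$, such that

$$\sum_i\mathbb E\big[\varphi^i(y_\circ+G\xi)+v^i(\theta_\circ^i+B^i\xi)\big]\le\gamma,\qquad G^T\sum_iB^i=\sigma I. \tag{3}$$

The definition applies to any strongly regular family $\varphi^i$ with conjugates $v^i$.

The Fenchel–Young inequality gives $\gamma\ge k\sigma$. The ratio $\gamma/\sigma$ will play the role that $M$ has in a barrier method. If $\gamma$ and $1/\sigma$ are polynomial, strong convexity shows that $y_\circ,\theta^i_\circ,G,B^i$ are polynomial. So is $G^{-T}=\sigma^{-1}\sum_iB^i$.

## III. Coordinated Method with Short Messages

### A. Coordinated Newton steps in a subspace

We first solve an auxiliary problem. Agent $i$ holds a regular function $V^i$ on $\mathbb R^{2k}$, and $V=\sum_iV^i$ is strongly regular. Let $J(z_1,z_2)=(z_2,-z_1)$, so that $J$ is orthogonal and skew-symmetric. We want an approximate solution of $z=J\nabla V(z)$.

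Put $Q=\ell^5$. We assume that the agents hold vectors $q_\circ^i$ with

$$\sum_iq_\circ^i=0,\qquad \sum_i\big[\mathbb EV^i(Q\xi)+(V^i)^*(q^i_\circ)\big]\le Q\tau, \tag{4}$$

where $\tau\ge1$ is public and polynomial. Write $V^i_L(z)=\mathbb EV^i(z+L\xi)$ and $V_L=\sum_iV^i_L$. The parameters are

$$\rho=\ell^{-2},\quad N=\ell^{12},\quad \kappa=\frac{\sqrt\tau}{N^2},\quad K=N\kappa,\quad h=\frac{\rho}{60\sqrt{N\tau}} .$$

The state consists of private vectors $q^i$ and four public objects:

- the point $z=J\sum_iq^i$;
- a subspace $U$ with $JU=U$, whose orthogonal projector $\Pi$ therefore commutes with $J$;
- an invertible matrix $L$ that maps $U$ to $U$ and is the identity on $U^\perp$;
- a counter $\Psi$.

We write $\Pi^\perp=I-\Pi$, $b=\nabla V_L(z)$, $H=\nabla^2V_L(z)$ and $\|u\|_H^2=u^THu$. Initially $q^i=q^i_\circ$, $z=0$, $L=I$, $U=\operatorname{span}\{b,Jb\}$ and $\Psi=Q\tau$. While $\Psi>\tau$, the agents repeat the following iteration.

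**Step 1 (collect).** Obtain $b$ and the restriction of $H$ to $U$. Let $\lambda$ be the largest eigenvalue of $\Pi L^THL\Pi$.

**Step 2 (propose).** If $\lambda>\kappa$, take a corresponding unit eigenvector $e\in U$ and propose a *contraction*:

$$L_+=L(I-\rho^2ee^T),\qquad \Psi_+=\Psi-0.8\rho^2\lambda .$$

Otherwise, for $t\ge0$ let $w(t)\in U$ solve the Newton equation

$$w=t\,\Pi\big(J(b+Hw)-z\big). \tag{5}$$

The solution is unique, because $w=tJ\Pi Hw$ implies $w^THw=0$. It is continuous in $t$, and $w(0)=0$. Take $t=h$ if $\|L^{-1}w(h)\|\le\rho$. Otherwise take the least $t$ with $\|L^{-1}w(t)\|=\rho$. Put $w=w(t)$.

If $t<h$ and $\|w\|_H^2<\rho^2\kappa/8$, put $e=L^{-1}w/\rho$ and propose a *dilation*:

$$L_+=L(I+\rho^2ee^T),\qquad \Psi_+=\Psi+0.15\rho^2\kappa .$$

In the remaining case propose a *move*. Let $\omega(\xi)$ be $1+\xi^TL^{-1}w$ clipped to $[0,2]$. The agents sum the vectors $p^i=\mathbb E[\omega(\xi)\nabla V^i(z+L\xi)]$ to obtain $p$, and set

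$$q^i_+=(1-t)q^i+tp^i,\quad z_+=(1-t)z+tJp,\quad \Psi_+=\Psi-0.04\rho^2\kappa .$$

**Step 3 (test).** Obtain the gradient $b_+$ at the proposed state. If $\lambda>K$, accept. Otherwise obtain the Rayleigh quotient of $H$ at each nonzero test vector. The test vectors are $\Pi^\perp(b_+-b)$ and, for a move, also $\Pi^\perp(p-b)$ and $\Pi^\perp(z_+-z)$. If one of them satisfies $\|u\|_H^2>2K\|u\|^2$, reject the proposal and add $u,Ju$ to $U$. Otherwise accept.

**Step 4 (enlarge).** If the current gradient satisfies $\|\Pi^\perp b\|>NK$, add $b,Jb$ to $U$.

An iteration takes $O(1)$ rounds with $O(k+(\dim U)^2)$ numbers per message. The counter is meant to bound the potential

$$\Phi=V_L(z)+\sum_i(V^i_I)^*(q^i).$$

The conjugates here always refer to the initial smoothing $L=I$.

*Lemma 1:* Let $\|\Delta\|\le2\rho$, $\|e\|=1$ and $|\beta|\le\rho^2$. Then

$$0.9H\preceq\nabla^2V_{L(I+\beta ee^T)}(z+L\Delta)\preceq1.1H .$$

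*Proof:* Both Hessians are averages of $\nabla^2V(z+Lx)$, which exists almost everywhere. The two laws of $x$ are $\mathcal N(0,I)$ and $\mathcal N(\Delta,(I+\beta ee^T)^2)$. Their density ratio depends only on the projection of $x$ onto $\operatorname{span}\{\Delta,e\}$. Where this projection has length at most $\ell$, the logarithm of the ratio is $O(\rho\ell+\rho^2\ell^2)=O(1/\ell)$. The remaining region has negligible mass under both laws. Its contribution is a negligible multiple of $H$, by strong regularity. ∎

*Lemma 2:* Suppose that an accepted iteration starts with $4\kappa\dim U\le\tau$ and

$$\Phi\le\Psi,\qquad \|\Pi^\perp z\|\le2NK. \tag{6}$$

Then (6) holds after it. If $\lambda\le K$, then also $\|\Pi^\perp(b_+-b)\|\le K$. During any polynomial number of such iterations, $L$, $L^{-1}$ and $z$ stay polynomial.

*Proof:* *Contractions and dilations.* Put $L_\beta=L(I+\beta ee^T)$. Gaussian integration by parts gives

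$$\frac{d}{d\beta}V_{L_\beta}(z)=(1+\beta)\,(Le)^T\nabla^2V_{L_\beta}(z)\,Le. \tag{7}$$

By Lemma 1, a contraction lowers $\Phi$ by at least $0.85\rho^2\lambda$. A dilation has $\|Le\|_H^2<\kappa/8$, so it raises $\Phi$ by at most $0.14\rho^2\kappa$. Thus (6) persists.

Suppose that $\lambda\le K$, and let $u$ be the unit vector along $\Pi^\perp(b_+-b)$. Then $Lu=u$, and $\|u\|_H^2\le2K$ by the test. For $|s|\le\rho$, Lemma 1 and (7) show that

$$\chi(s)=V_{L_+}(z+su)-V_L(z+su)$$

satisfies $|\chi|\le1.2\rho^2K$ and $|\chi''|\le0.4K$. Hence

$$\|\Pi^\perp(b_+-b)\|=\chi'(0)\le\frac{\max|\chi|}\rho+\frac\rho2\max|\chi''|\le1.4\rho K .$$

*Size of a move.* Since $\|L^{-1}w\|\le\rho$, clipping has negligible probability. Integration by parts therefore gives $p=b+Hw$, up to a negligible error. Also $\|w\|_H^2\le\rho^2\kappa$.

The test vector $u_1=\Pi^\perp Hw$ satisfies

$$\|u_1\|^2=u_1^THw\le\sqrt{2K}\,\|u_1\|\,\rho\sqrt\kappa ,$$

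so $\|u_1\|\le K$. With Step 4 this yields $\|\Pi^\perp p\|\le2NK$. The second inequality of (6) then persists by convexity.

By (5), $z_+-z=w+u_2$ with $u_2=t\,\Pi^\perp(Jp-z)$. Using the test on $u_2$,

$$\|u_2\|\le4hNK=\frac{\rho}{15\sqrt N},\qquad \|u_2\|_H^2\le\frac{\rho^2\kappa}{100}. \tag{8}$$

So Lemma 1 applies along the segment from $z$ to $z_+$. For $u_3=\Pi^\perp(b_+-b)$ it gives

$$\|u_3\|^2\le1.1\,\|u_3\|_H\,\|w+u_2\|_H ,$$

and the test on $u_3$ implies $\|u_3\|\le K$.

*Potential after a move.* Skew-symmetry gives $p^T(z_+-z)=-tp^Tz$. From $b=p-Hw$ and Lemma 1,

$$\begin{aligned}V_L(z_+)&\le V_L(z)-tp^Tz-w^TH(w+u_2)+0.55\|w+u_2\|_H^2\\&\le V_L(z)-tp^Tz-0.4\|w\|_H^2+0.6\|u_2\|_H^2 .\end{aligned}\tag{9}$$

To bound the conjugates, fix $i$ and put $W=V^i_{\Pi^\perp}$ and $Z=z+L\Pi\xi$. The weight $\omega$ depends only on $\Pi\xi$ and has mean one. Thus $p^i=\mathbb E[\omega\nabla W(Z)]$. The quantity

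$$D=W(z)-W(Z)+\nabla W(Z)^T(Z-z)$$

is nonnegative. Its mean is $W(z)-V_L^i(z)+a^i$, where $a^i=\operatorname{tr}(\Pi L^T\nabla^2V^i_L(z)L\Pi)$. Jensen's inequality, $\omega\le2$ and $W\le V^i_L$ give

$$W^*(p^i)\le (p^i)^Tz-W(z)+\mathbb E[\omega D]\le (p^i)^Tz-V_L^i(z)+2a^i .$$

Since $V_I^i\ge W$, the same bound holds for $(V^i_I)^*(p^i)$. Moreover $\sum_ia^i\le\kappa\dim U\le\tau/4$.

Combining this with (8), (9), convexity of the conjugates and $\Psi>\tau$, we obtain

$$\Phi_+\le(1-t)\Phi+\frac{t\tau}2-0.4\|w\|_H^2+0.006\rho^2\kappa\le\Psi-\frac{t\tau}2-0.4\|w\|_H^2+0.006\rho^2\kappa .$$

In a move, either $t=h$ or $\|w\|_H^2\ge\rho^2\kappa/8$. In both cases $t\tau/2+0.4\|w\|_H^2\ge0.05\rho^2\kappa$. Hence $\Phi_+\le\Psi-0.044\rho^2\kappa\le\Psi_+$.

*Sizes.* The norm of $L$ can grow only in a dilation. There $\lambda\le\kappa$, so strong convexity makes $L\Pi$ polynomial. The matrix $(LL^T)^{-1}$ can grow only in a contraction, by at most $(L^{-T}e)(L^{-T}e)^T$. There $L^{-T}e=\Pi HLe/\lambda$, whose squared length is at most $\|H\|/\kappa$. Finally, a move changes $z$ by at most $\rho\|L\|+\rho$. ∎

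*Proposition 1:* Under (4), the method stops after $O(\ell^{33}\sqrt\tau)$ iterations, each of which starts with $\dim U\le\ell^{22}\sqrt\tau$. Its output satisfies

$$V(z)+\sum_i(V^i)^*(q^i)\le4\tau,\qquad z=J\sum_iq^i. \tag{10}$$

*Proof:* Initially (6) holds, by (4), $V_I(0)\le\mathbb EV(Q\xi)$ and $V^i_I\ge V^i$. We show by induction that every iteration starts with

$$\dim U\le\frac{\tau}{\kappa\ell^2}=\ell^{22}\sqrt\tau. \tag{11}$$

Suppose that the first $n$ iterations start with (11), and that $\Psi>\tau$ after them. Lemma 2 applies to those that were accepted. Let $n_c,n_d,n_m$ count the accepted contractions, dilations and moves.

Since $L$ is polynomial and is the identity on $U^\perp$,

$$n_d\log(1+\rho^2)+n_c\log(1-\rho^2)=\log\det L\le O(\ell)\,\frac{\tau}{\kappa\ell^2}\le\frac\tau\kappa .$$

Therefore $n_d\le2n_c+2\tau/(\rho^2\kappa)$.

Let $\Sigma\ge\kappa n_c$ be the sum of $\lambda$ over the accepted contractions. The counter is still positive, so

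$$0.8\rho^2\Sigma+0.04\rho^2\kappa n_m\le Q\tau+0.15\rho^2\kappa n_d\le Q\tau+0.3\rho^2\Sigma+0.3\tau .$$

It follows that $n_c,n_d,n_m$ are all $O(n_*)$, where

$$n_*=\frac{Q\tau}{\rho^2\kappa}=\ell^{33}\sqrt\tau .$$

It also follows that only $O(n_*/N)$ contractions are *large*, meaning $\lambda>K$. After a rejection, the next iteration is a large contraction. So there are $O(1+n_*/N)$ rejections, and $n=O(n_*)$.

Initially, and after each enlargement in Step 4, we have $\Pi^\perp b=0$. By Lemma 2, the next such enlargement requires a large contraction or at least $N$ iterations. Altogether

$$\dim U=O(1+n_*/N)=O\Big(\frac{\tau}{\kappa\ell^3}\Big).$$

This proves (11) for iteration $n+1$, and with it the iteration bound.

At termination $\Phi\le\Psi\le\tau$. Put $\delta=1/Q$. Convexity gives

$$V_I^i((1-\delta)x)\le(1-\delta)V^i(x)+\delta\,\mathbb EV^i(Q\xi),$$

and hence $(V^i_I)^*\ge(1-\delta)(V^i)^*-\delta\,\mathbb EV^i(Q\xi)$. Using also $V\le V_L$,

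$$\tau\ge(1-\delta)\Big[V(z)+\sum_i(V^i)^*(q^i)\Big]+\delta\big[V(z)-\mathbb EV(Q\xi)\big].$$

Since $V(z)\ge-\sum_i(V^i)^*(q^i_\circ)$, condition (4) bounds the last term below by $-\tau$. This proves (10). ∎

### B. Reducing the gap with a fixed frame

A frame turns the multi-agent problem into an instance of (4). The first half of $z$ moves the price. The second half lets the agents absorb any imbalance in the coupling constraint through their matrices $B^i$.

*Proposition 2:* Let a strongly regular family have a frame with $\gamma$ and $1/\sigma$ polynomial. The agents can find a public price and a private allocation with gap at most $10\gamma/Q$ in $O(\ell^{38}\sqrt{\gamma/\sigma})$ rounds. Each message has $\ell^{O(1)}\gamma/\sigma$ bits.

*Proof:* Put $s=Q^3/\sigma$ and $\tau=2s\gamma/Q=2Q^2\gamma/\sigma\ge k$. Define

$$V^i(z_1,z_2)=s\,\varphi^i\Big(y_\circ+\frac{Gz_1}Q\Big)+\frac sQ\Big[v^i\Big(\theta^i_\circ+\frac{B^iz_2}Q\Big)-y_\circ^T\frac{B^iz_2}Q\Big].$$

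Each $V^i$ is regular. Their sum is strongly regular because $m\sum_i(B^i)^TB^i\succeq\sigma^2G^{-1}G^{-T}$.

The vectors $q^i_\circ=(sG^T\theta_\circ^i/Q,\,0)$ sum to zero, and

$$(V^i)^*(q^i_\circ)\le s\big[v^i(\theta^i_\circ)-y_\circ^T\theta^i_\circ\big]+\frac sQ\big[\varphi^i(y_\circ)-y_\circ^T\theta^i_\circ\big].$$

By (3) and Jensen's inequality, the second sum in (4) is at most $s\gamma+s\gamma/Q\le Q\tau$. So Proposition 1 applies.

Write the first half of the output $q^i$ as $sG^T\eta^i/Q$, and put

$$y=y_\circ+\frac{Gz_1}Q,\qquad \tilde\theta^i=\theta^i_\circ+\frac{B^iz_2}Q,\qquad \theta^i=\frac{\eta^i+\tilde\theta^i/Q}{1+1/Q}.$$

By (10), $z_2=-sG^T\sum_i\eta^i/Q$. With (3) this gives $\sum_i\tilde\theta^i=-Q\sum_i\eta^i$, so the $\theta^i$ form an allocation.

The conjugate of $V^i$ splits into two parts. The first equals $s[v^i(\eta^i)-y_\circ^T\eta^i]$. The second is at least $-(s/Q)v^i(\theta^i_\circ)$, as one sees by taking $z_2=0$ in the supremum. After summation the terms linear in $y_\circ$ cancel, and (10) yields

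$$\begin{aligned}\frac{8\gamma}Q&\ge\sum_i\Big[\varphi^i(y)+v^i(\eta^i)+\frac{v^i(\tilde\theta^i)-v^i(\theta^i_\circ)}Q\Big]\\&\ge\sum_i\big[\varphi^i(y)+v^i(\theta^i)\big]+\frac1Q\sum_i\big[v^i(\theta^i)-v^i(\theta^i_\circ)\big].\end{aligned}$$

The last sum is at least $-\gamma$, because $\sum_iv^i(\theta^i)\ge-\sum_i\varphi^i(y_\circ)$. The gap is thus at most $9\gamma/Q$, and at most $10\gamma/Q$ after rounding. ∎

### C. Decentralized renewal of the frame

Shrinking a frame by a factor $\beta$ toward a very accurate solution multiplies its gap by about $\beta$, but its strength by $\beta^2$. The lost strength must be restored. The first tool says that an agent can replace any random allocation by a damped linear one at almost no cost. This is the only place where the data need to be quadratic. Put

$$\alpha=\frac1{4\ell^2}.$$

*Lemma 3:* Let $\Theta$ be a function of $\xi\in\mathbb R^k$, with values in $\mathbb R^k$ and polynomial second moment. Put $\theta=\mathbb E\Theta$ and $B=\mathbb E[\Theta\xi^T]$. For $v^i$ as in (2), up to a negligible error,

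$$\mathbb Ev^i(\theta+\alpha B\xi)\le\mathbb Ev^i(\Theta).$$

*Proof:* Let $x(\xi)\in\mathcal X^i$ be a measurable minimizer in (2) at $\Theta(\xi)$. Put $\bar x=\mathbb Ex$ and $Z=\mathbb E[x\xi^T]$.

Consider one local constraint with slack $s=-g^i_j$, and let $s_{\max}$ be the maximum of $s$ on $\mathcal X^i$. Write

$$s(\bar x+u)=s(\bar x)+c^Tu-\psi(u),$$

where $\psi$ is a positive semidefinite quadratic form.

On $\mathcal X^i$, the tangent $\hat s(x)=s(\bar x)+c^T(x-\bar x)$ is nonnegative. It is at most $4s_{\max}$, because

$$\hat s(x)=4s\Big(\frac{x+\bar x}2\Big)-2s(\bar x)-s(x).$$

For a unit vector $e$ we have $e^T\xi\le\ell+(e^T\xi-\ell)_+$. With $\zeta=\exp(-\ell^2/2)$, this gives

$$\|Z^Tc\|=\|\mathbb E[\hat s(x)\xi]\|\le\ell\,s(\bar x)+4\zeta s_{\max}.$$

The covariance of $x$ dominates $ZZ^T$, so also

$$\mathbb E\psi(Z\xi)\le\mathbb E\psi(x-\bar x)=s(\bar x)-\mathbb Es(x)\le s(\bar x).$$

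Let $\mathcal G$ be the event that, for every local constraint,

$$|c^TZ\xi|\le\ell\|Z^Tc\|\quad\text{and}\quad\psi(Z\xi)\le\ell^2\,\mathbb E\psi(Z\xi).$$

It is symmetric under $\xi\mapsto-\xi$. By Gaussian tail bounds, its complement has probability at most $Me^{-\Omega(\ell^2)}$.

Put $\xi'=\xi\mathbf 1_{\mathcal G}$ and $(x',\theta')=(\bar x+\alpha Z\xi',\ \theta+\alpha B\xi')$. The bounds above give $s(x')\ge-\zeta s_{\max}$ for every constraint. The pair $(x',\theta')$ has the same mean as $(x,\Theta)$ and a smaller covariance. The expression in braces in (2) is a jointly convex quadratic, so its expectation at $(x',\theta')$ is at most $\mathbb Ev^i(\Theta)$.

It remains to repair feasibility. Choose a maximizer on $\mathcal X^i$ of each slack, and let $x_\circ$ be their average. By concavity, $s(x_\circ)\ge s_{\max}/M$ for every constraint. Therefore

$$(\hat x,\hat\theta)=(1-\zeta M)(x',\theta')+\zeta M(x_\circ,0)$$

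has $\hat x\in\mathcal X^i$. Convexity gives $\math{E}v^i(\hat\theta)\le\mathbb Ev^i(\Theta)$ up to a negligible error. Finally, $\hat\theta-(\theta+\alpha B\xi)$ is negligible in mean square, and $v^i$ is regular. ∎

*Proposition 3:* Suppose that the family (2) has a frame with gap $\gamma$ and strength $\alpha^2\gamma/k$, where $\gamma$ and $1/\gamma$ are polynomial. Then the agents can compute a frame with gap $\gamma/2$ and strength $\alpha^2\gamma/(2k)$. They use $O(\ell^{46}\sqrt k)$ rounds with $k\ell^{O(1)}$ bits per message, and $O(\ell^4)$ rounds that carry a $k\times k$ matrix.

*Proof:* Replace $\varphi^i(y)$ by $(k/\gamma)\varphi^i(Gy/\alpha)$, and $v^i$ by the conjugate of this function. Strong regularity and Lemma 3 are preserved. The given frame now has gap $k$ and $G=\sum_iB^i=\alpha I$. We must produce gap $k/2$ and strength $\alpha^2/2$. Write $\operatorname{sym}A=(A+A^T)/2$.

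*The procedure.* Each agent keeps a private symmetric matrix $Z^i_t$, and $C_t$ is a public symmetric matrix. Start with $Z^i_0=-(\log m)I$ and $C_0=0$. For $t=0,\dots,T-1$, with $T=\ell^4$, agent $i$ forms the perturbed function

$$\varphi^i_t(y)=\min_{A=A^T}\Big\{\mathbb E\varphi^i(y+A\xi)+\operatorname{tr}\exp(Z^i_t+C_t-A)\Big\}, \tag{12}$$

with conjugate $v^i_t$. Then the following steps are taken.

1. Use Proposition 2 to find a price $y_t$ and an allocation $\theta^i_t$ with gap at most $k$ for the family $\varphi^i_t$.
2. Agent $i$ computes the minimizer $A^i_t$ in (12) at $y_t$, and sets $Z^i_{t+1}=Z^i_t+C_t-A^i_t$.
3. Agent $i$ finds the point $\hat y$ with $\nabla\varphi^i_t(\hat y)=\theta^i_t$, and the minimizer $\hat A$ in (12) at $\hat y$. It sets $\Theta^i_t=\nabla\varphi^i(\hat y+\hat A\xi)$ and $S^i_t=\operatorname{sym}\mathbb E[\Theta^i_t\xi^T]$.
4. One matrix round gives $S_t=\sum_iS^i_t$. Set $C_{t+1}=(I+S_t)^{-1}$.

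Put $w_t=\sum_i\operatorname{tr}\exp(Z^i_t+C_t)$, so that $w_0=k$. We will prove by induction that $w_t\le(7t+1)k$.

This bound justifies step 1. Indeed,

$$\varphi^i\le\varphi^i_t\le\varphi^i+\operatorname{tr}\exp(Z^i_t+C_t).$$

The function $\varphi^i_t$ inherits the strong convexity of $\varphi^i$ by joint convexity. It inherits the smoothness because a minimum of uniformly semiconcave functions is semiconcave. So the family $\varphi_t^i$ is strongly regular, and the given frame serves for it with gap $k+w_t\le9Tk$. Proposition 2 then reaches gap $90Tk/Q\le k$ in $O(\ell^{42}\sqrt k)$ rounds.

*Cost of one iteration.* The optimality conditions in (12) give

$$\mathbb E\Theta^i_t=\theta^i_t,\qquad S^i_t=\exp(Z^i_t+C_t-\hat A)\succ0 .$$

Fenchel's equality, applied to $\varphi^i$ and to $\varphi^i_t$, then gives

$$\mathbb Ev^i(\Theta^i_t)=v^i_t(\theta^i_t)+\operatorname{tr}S^i_t+\operatorname{tr}(S^i_t\hat A).$$

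Since $\operatorname{tr}\exp$ is convex, every symmetric $A$ satisfies

$$\mathbb Ev^i(\Theta^i_t)\le v^i_t(\theta^i_t)+\operatorname{tr}\exp(Z^i_t+C_t-A)+\operatorname{tr}(S^i_tA). \tag{13}$$

Define $W=\sum_i\exp Z^i_{t+1}$ and

$$\Gamma_t=\sum_i\mathbb E\big[\varphi^i(y_t+A^i_t\xi)+v^i(\Theta^i_t)\big].$$

The first terms in $\Gamma_t$ add up to $\sum_i\varphi^i_t(y_t)-\operatorname{tr}W$. Jensen's inequality, step 1, and (13) with $A=0$ show that

$$0\le\Gamma_t\le k+w_t-\operatorname{tr}W. \tag{14}$$

Next abbreviate $C=C_{t+1}$ and take $A=A^i_t+C$ in (13). The Fenchel–Young inequality gives $\Gamma_t\ge\sum_i\operatorname{tr}(S^i_tA^i_t)$. Hence

$$0\le k-\operatorname{tr}W+\sum_i\operatorname{tr}\exp(Z^i_{t+1}-C)+\operatorname{tr}(S_tC).$$

Here $\operatorname{tr}(S_tC)\le k$. The Golden–Thompson inequality [2] states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. It yields

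$$\operatorname{tr}\big(W(I-e^{-C})\big)\le2k .$$

Because $0\preceq C\preceq I$, we have $e^C-I\preceq3(I-e^{-C})$. A second use of Golden–Thompson gives

$$w_{t+1}\le\operatorname{tr}(We^C)\le\operatorname{tr}W+6k .$$

Together with (14),

$$0\le\Gamma_t\le7k+w_t-w_{t+1}. \tag{15}$$

This completes the induction on $w_t$. It also shows that the average of $\Gamma_0,\dots,\Gamma_{T-1}$ is at most $8k$.

*Averaging.* Let bars denote averages over $t=0,\dots,T-1$. Put $\bar B^i=\mathbb E[\bar\Theta^i\xi^T]$, so that $\operatorname{sym}\sum_i\bar B^i=\bar S$. By (15) and strong convexity, the $\Theta^i_t$ have polynomial second moments. Convexity and Lemma 3 give, up to a negligible error,

$$\sum_i\mathbb E\big[\varphi^i(\bar y+\bar A^i\xi)+v^i(\bar\theta^i+\alpha\bar B^i\xi)\big]\le8k. \tag{16}$$

The matrices $\bar A^i$ differ between agents, but they have a common lower bound. Step 2 telescopes to

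$$\sum_{t=0}^{T-1}A^i_t=\sum_{t=1}^TC_t+Z^i_0-(Z^i_T+C_T)\succeq\sum_{t=1}^TC_t-\log(mw_T)\,I .$$

The matrix inverse is operator convex [2], and $\log(mw_T)/T\le\alpha$. Therefore

$$\bar A^i\succeq(I+\bar S)^{-1}-\alpha I. \tag{17}$$

*A stronger frame.* Combine the data in (16), with weight $1/3$, and the given frame, with weight $2/3$. The expected gap of the combination is below $3.5k$.

Its price matrix for agent $i$ is $(\bar A^i+2\alpha I)/3$. By (17), $\bar A^i+2\alpha I\succeq\alpha I$, and so

$$(\bar A^i+2\alpha I)^2\succeq\alpha(\bar A^i+2\alpha I)\succeq\alpha(I+\bar S)^{-1}.$$

Without increasing the gap, we may therefore replace all price matrices by the public matrix

$$G_1=\frac{\sqrt\alpha}3(I+\bar S)^{-1/2}.$$

The allocation matrices are $B^i_1=(\alpha\bar B^i+2B^i)/3$. The agents round them and obtain their exact sum $Y$ in one more matrix round. The symmetric part of $Y$ is $P=\alpha(\bar S+2I)/3$. Writing $Y=P+E$ with $E$ skew-symmetric, we have

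$$YP^{-1}Y^T=P+EP^{-1}E^T\succeq P .$$

It follows that

$$YY^T\succeq\frac{2\alpha}3P\succeq\frac{2\alpha^2}9(I+\bar S).$$

Thus every singular value of $G_1^TY$ exceeds $\sigma_1=\alpha^{3/2}/7$. Multiply each $B^i_1$ on the right by $\sigma_1(G_1^TY)^{-1}$. This matrix has norm at most one, so the gap does not increase. We now have a frame with gap $4k$ and strength $\sigma_1$.

*Halving the gap.* Apply Proposition 2 to the given frame and the unperturbed family, to obtain a price and an allocation with gap at most $k/4$. Combine them, with weight $15/16$, and the new frame, with weight $1/16$. The result has gap at most $k/2$ and strength $\sigma_1/256$. For $\ell_0$ large this exceeds $\alpha^2/2$, and scaling down the allocation matrices gives equality. ∎

### D. Convergence and communication

The complete method applies Proposition 3 repeatedly, starting from an explicit frame. No feasible or central starting point is required.

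*Theorem 1:* Let Assumptions 1–4 hold. There is a deterministic protocol, in which the central agent only returns sums of messages, after which each agent holds a point $x^i$ with

$$g^i(x^i)\le0,\qquad\Big\|\sum_ir^i(x^i)\Big\|\le\epsilon,\qquad\sum_if^i(x^i)\le f^\star+\epsilon .$$

With $\ell=O(\log(2kmM/\epsilon))$, the protocol has $\sqrt k\,\ell^{O(1)}$ rounds. In $O(\ell^5)$ rounds each message has $O(k^2\ell^2)$ bits. In all other rounds each message has $k\,\ell^{O(1)}$ bits. In total, each agent sends and receives $k^2\ell^{O(1)}$ bits.

*Proof:* From (2) and Assumption 2,

$$\varphi^i(y)\le1+\|y\|+\frac\mu2\|y\|^2\le1+\frac1{2\mu}+\mu\|y\|^2,\qquad v^i(\theta)\le1+\frac{1+\|\theta\|^2}\mu+\frac\mu2\|\theta\|^2 .$$

Take $y_\circ=0$, $\theta^i_\circ=0$, $G=I/\mu$ and $B^i=I$. These form a frame with strength $\sigma=m/\mu$ and gap $4k\sigma$. They also form a frame with the larger gap $k\sigma/\alpha^2$, which is polynomial.

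After $O(\ell)$ applications of Proposition 3, the gap is at most $\mu$. This takes $O(\ell^{47}\sqrt k)$ rounds, with the stated message sizes.

Let $\theta^i$ be the allocation of the last frame, and let $x^i$ attain the minimum in (2) at $\theta^i$. Then $g^i(x^i)\le0$. An optimal solution $x_\star$ of (1) gives the allocation $r^i(x^i_\star)$. Comparing with it,

$$\sum_if^i(x^i)+\frac1{2\mu}\sum_i\|\theta^i-r^i(x^i)\|^2\le\sum_iv^i(\theta^i)\le f^\star+\frac{m\mu}2+\mu .$$

The cost bound follows. Since $|f^i|\le1$, we also have $\sum_i\|\theta^i-r^i(x^i)\|^2\le8m\mu$. The $\theta^i$ sum to zero, so the Cauchy–Schwarz inequality gives

$$\Big\|\sum_ir^i(x^i)\Big\|\le m\sqrt{8\mu}=\epsilon .\qquad∎$$

### E. Conclusion

For bounded multi-agent problems with convex quadratic data, local computation can reduce coordination to $\tilde O(\sqrt k)$ rounds of vector-sized messages and $\tilde O(1)$ rounds of matrices. The number of agents and the size of their internal models enter only through logarithms. Since only sums are needed, the same protocol runs on any network that can aggregate along a spanning tree.

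The theorem is an asymptotic statement about communication. We have not optimized the powers of $\ell$, bounded the local work, or proved a lower bound, and the stated parameters are not intended for implementation. Propositions 1 and 2 hold for arbitrary convex functions with the stated regularity. Whether Theorem 1 extends to arbitrary convex agents is left open, because our renewal of the frame relies on Lemma 3.

## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *ACM Symposium on Theory of Computing*, 2007.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] A. Bitlislioğlu and C. N. Jones. On coordinated primal-dual interior-point methods for multi-agent optimization. In *IEEE Conference on Decision and Control*, 2017.

[4] A. Bitlislioğlu, I. Pejcic, and C. N. Jones. Interior point decomposition for multi-agent optimization. In *IFAC World Congress*, 2017.

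[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *Advances in Neural Information Processing Systems*, 2019.

[6] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. In *Conference on Learning Theory*, 2019.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *arXiv:2403.19146*, 2024.

[8] J. Gondzio and F. N. C. Sobral. Polynomial worst-case iteration complexity of quasi-Newton primal-dual interior point algorithms for linear programming. *arXiv:2208.08771*, 2022.

[9] A. Jambulapati, A. Sidford, and K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. In *Conference on Learning Theory*, 2024.

[10] S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. *arXiv:2612.24403*, 2026.

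[11] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. In *IEEE Symposium on Foundations of Computer Science*, 2025.

[12] D. Kuhn, W. Wiesemann, and A. Georghiou. Primal and dual linear decision rules in stochastic and robust optimization. *Mathematical Programming*, 130:177–209, 2011.

[13] Y. T. Lee and A. Sidford. Solving linear programs with Sqrt(rank) linear system solves. *arXiv:1910.08033*, 2019.

[14] I. Necoara and J. A. K. Suykens. Interior-point Lagrangian decomposition method for separable convex optimization. *Journal of Optimization Theory and Applications*, 143(3):567–588, 2009.

[15] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1):52–78, 2010.

[16] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

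[17] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[18] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[19] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7:323–345, 1999.

[20] Z. Song and R. Zhang. A matrix Lee-Sidford barrier and faster semidefinite programming. *arXiv:2611.30757*, 2026.

[21] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 3(3):231–243, 1987.

[22] Z. Xiong and R. M. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. *arXiv:2406.01942*, 2024.
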